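# Slow Transients and Self-optimizing Control of Markov Chains without Closed-loop Identifiability

Claude

*Autonomous unpublished manuscript*

Finite controlled Markov chains are studied whose $d$-dimensional parameter approaches an unknown limit along an unknown vector at the known rate $n^{-\gamma}$. The model is smooth and irreducible, has a nondegenerate optimal control, and is identifiable by probing, but not necessarily under the optimal control. An index $k$ is found such that, up to a null set of parameters, the best asymptotic distribution of the reward is attainable if and only if $4k\gamma<1$. Almost everywhere $k$ is one of $0,2,3,\dots,2d-1,\infty$. In analytic models with $k\ne0$ the least loss has almost everywhere the growth exponent $\min(2k\gamma,\frac12)$, against $\frac12$ for a constant parameter.

## 0. Summary

In [11] Mandl and Hübner extended the self-optimizing controls of [10] to chains whose parameter at time $n$ is $\alpha+b\,g(n)$. The constants $\alpha,b$ are unknown, and $g(n)$ is a known sequence decreasing roughly like $n^{-\gamma}$. By their Proposition 8, for $0<\gamma<\frac12$ the reward can be given the same asymptotic distribution as under full information. They take a scalar parameter which every stationary control identifies, and they require positive Fisher information under the optimal control.

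We determine how far these requirements can be dropped. We treat smooth irreducible models with a nondegenerate optimal control and a $d$-dimensional parameter that can be identified by probing (Assumptions 1–3). The answer depends on an index $k=k(\alpha,b)$ computed from derivatives of the model. For $g(n)=(n+1)^{-\gamma}$ it reads as follows.

* One control yields the best distribution at all points where $4k\gamma<1$. Every control fails to do so at almost all other points (Corollary 1).
* Almost everywhere $k\in\{0,2,3,\dots,2d-1,\infty\}$, and each integer $k\ge2$ occurs in some model. The critical rates are therefore $\frac18,\frac1{12},\frac1{16},\dots$ (Proposition 2, Section 6).
* In an analytic model $k$ is almost everywhere constant. If $k\neq0$, the least loss up to time $N$ has almost everywhere the exponent $\min(2k\gamma,\frac12)$. With a constant parameter the exponent is $\frac12$ (Corollary 3).

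A slow transient can thus make attainable an optimum which is out of reach in the stationary system. Up to null sets this does not happen for a scalar parameter.

For constant parameters, a loss of order $\sqrt N$ is known to be unavoidable in pricing and linear-quadratic problems where the optimal control is uninformative ([3], [7], [14], [15]). For structured linear-quadratic problems the boundary between logarithmic and square-root loss is located in [9]. These results correspond to the distinction between $k=0$ and $k\neq0$. That variation of the problem can assist learning was observed in [2], [8], [12]. The closest quantitative result known to us is the inverse square law of [4]: ample off-line data at distance $x$ from the optimal price reduce the loss to $\min(x^{-2},\sqrt N)$, up to logarithms. This law would suggest $k=1$, the one positive integer that almost never occurs.

Several tools are borrowed. Sparse probing goes back to [6]. Bounding the information by the loss is the method of [3], [7], [15]. The passage to almost all parameters follows the idea of [1], and the matrices defining the index are observability matrices in the sense of [13]. Our controls use probing, and nothing is claimed about the unmodified maximum likelihood control of [11].

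## 1. Fundamentals

Let $X_n$, $n=0,1,\dots$, be a controlled chain with a finite state space $I$, a fixed initial distribution, and transition probabilities $p(i,j;z,\alpha)$. The control value $z$ ranges in a compact set $\boldsymbol Z\subset R^q$. The parameter ranges in a compact convex set $A\subset R^d$ with interior points. A control chooses $Z_n$ as a function of $X_0,\dots,X_n$. The parameter value at time $n$ is $\beta_n$, and the reward is

$$C_N=\sum_{n<N}c(X_n,X_{n+1};Z_n,\beta_n).$$

A function is called smooth if it extends to a $C^\infty$ function on the whole space. We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ if it holds in both directions. The letter $\delta$ stands for various positive constants.

**Assumption 1.** The functions $p$ and $c$ are smooth in $(z,\alpha)$. The pairs $(i,j)$ with $p(i,j;z,\alpha)>0$ form a strongly connected graph which does not depend on $(z,\alpha)$.

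Let $\Theta(\alpha)$ be the maximal average reward for the constant parameter $\alpha$. By Bellman's equation ([11], Proposition 1) there are numbers $w_i(\alpha)$, unique when a fixed one of them is set to zero, such that

$$\Phi(i,z,\alpha)=\sum_jp(i,j;z,\alpha)\big(c(i,j;z,\alpha)+w_j(\alpha)\big)-w_i(\alpha)-\Theta(\alpha)$$

has maximum $0$ in $z$. A maximizer $\mathbf z(i,\alpha)$ defines an optimal stationary control.

**Assumption 2.** The function $\mathbf z(i,\alpha)$ is smooth, and for all $i,z,\alpha$

$$-\Phi(i,z,\alpha)\asymp|z-\mathbf z(i,\alpha)|^2.\tag{1}$$

This is the usual situation of a unique interior maximum with negative definite Hessian. The functions $\Theta$ and $w_i$ are then smooth, because they solve a nonsingular linear system with smooth coefficients.

**Assumption 3.** There are $z^1,\dots,z^L\in\boldsymbol Z$ such that

$$|\alpha-\alpha'|\lesssim\max_{i,j,l}|p(i,j;z^l,\alpha)-p(i,j;z^l,\alpha')|,\qquad\alpha,\alpha'\in A.\tag{2}$$

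The values $z^l$ may be far from optimal. Assumptions 1–3 are in force throughout.

The transient has the form

$$\beta_n=\beta(\theta,g(n)),\qquad\beta(\theta,y)=\alpha+by,$$

where $\theta=(\alpha,b)$ is an unknown point of $T=\{(\alpha,b):\alpha\in A,\ \alpha+b\in A\}$. "Almost all" refers to Lebesgue measure on $T$. The sequence $g(n)\in(0,1]$ is known and nonincreasing, and

$$\lim_{n\to\infty}n\big(1-g(n+1)/g(n)\big)=\gamma>0.$$

This is the regularity imposed in (34), (35) of [11]. It implies $g(n)=n^{-\gamma+o(1)}$, $g(2N)/g(N)\to2^{-\gamma}$, and, for large $N$,

$$g(n)-g(n+1)\asymp g(N)/N\quad(N\le n\le2N),\qquad\sum_{n<N}g(n)^s\asymp Ng(N)^s\quad(0<s\gamma<1).\tag{3}$$

The last relation is Karamata's theorem (see [5]).

Set $e_n=|Z_n-\mathbf z(X_n,\beta_n)|$. The *loss* up to time $N$ is

$$\Lambda_N=-\sum_{n<N}\Phi(X_n,Z_n,\beta_n)\asymp\sum_{n<N}e_n^2.\tag{4}$$

As in [11], Proposition 3, the variables

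$$Y_n=c(X_n,X_{n+1};Z_n,\beta_n)+w_{X_{n+1}}(\beta_n)-w_{X_n}(\beta_n)-\Theta(\beta_n)-\Phi(X_n,Z_n,\beta_n)$$

are bounded martingale differences. Put $M_N=\sum_{n<N}Y_n$. Since $\sum|\beta_{n+1}-\beta_n|<\infty$,

$$C_N-\sum_{n<N}\Theta(\beta_n)=M_N-\Lambda_N+O(1).\tag{5}$$

The conditional variance of $Y_n$ is a smooth function $c_2(X_n,Z_n,\beta_n)$. Let $\zeta$ be the mean of $c_2(i,\mathbf z(i,\alpha),\alpha)$ under the stationary distribution of the optimally controlled chain with parameter $\alpha$. We call a control *best at $\theta$* if

$$N^{-1/2}\Big(C_N-\sum_{n<N}\Theta(\beta_n)\Big)\to N(0,\zeta)\quad\text{in distribution under }P_\theta.\tag{6}$$

The value $\zeta=0$ is allowed. This is the optimal law of [11], which is attained under full information.

**Proposition 1.** A control is best at $\theta$ if and only if $\Lambda_N/\sqrt N\to0$ in $P_\theta$-probability.

*Proof.* Let $\Lambda_N/\sqrt N\to0$. Then $N^{-1}\sum_{n<N}e_n\to0$ in probability by (4). Solve the Poisson equation

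$$c_2(i,\mathbf z(i,\alpha),\alpha)-\zeta=v_i-\sum_jp(i,j;\mathbf z(i,\alpha),\alpha)v_j .$$

It gives

$$c_2(X_n,Z_n,\beta_n)-\zeta=v_{X_n}-E\{v_{X_{n+1}}\mid X_0,\dots,X_n\}+O(e_n+g(n)).$$

Hence the averages of the conditional variances tend to $\zeta$ in probability. The martingale central limit theorem ([11], Proposition 2) and (5) yield (6).

Conversely, under (6) the pairs $(M_N,\Lambda_N)/\sqrt N$ are tight. Let $(M,\Lambda)$ be a limit in distribution. We have $EM=0$ because $EM_N^2\lesssim N$, and $E(M-\Lambda)=0$ by (6). As $\Lambda\ge0$, it vanishes. □

Two elementary estimates will be used repeatedly.

**Lemma 1.** Uniformly in $\theta$ and in the control, each state is visited at least $\delta|W|$ times in a given time interval $W$, except with probability $O(e^{-\delta|W|})$.

*Proof.* By Assumption 1 and compactness, the conditional probability of reaching a given state in the next $|I|$ steps is bounded away from zero. Divide $W$ into groups of $|I|$ instants and apply Azuma's inequality. □

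**Lemma 2.** Let $y_0,\dots,y_m\in[0,x]$ have mutual distances at least $\delta x$. For $f\in C^{m+1}[0,x]$ and $l\le m$,

$$x^l\sup|f^{(l)}|\lesssim\max_r|f(y_r)|+x^{m+1}\sup|f^{(m+1)}|,$$

with a constant depending only on $m$ and $\delta$.

*Proof.* Rescale to $x=1$. The difference between $f$ and its Taylor polynomial of degree $m$ is bounded, together with its first $m$ derivatives, by $\sup|f^{(m+1)}|$. Lagrange's formula bounds the coefficients of the polynomial by its values at the $y_r$. □

## 2. The index of a transient

Let $F(\alpha)$ be the matrix whose row $(i,j)$ is $\partial_\alpha p(i,j;z,\alpha)$, evaluated at $z=\mathbf z(i,\alpha)$. Its kernel is that of the Fisher information matrix under the optimal control. Let $G(\alpha)$ be the Jacobian matrix of $\alpha\mapsto(\mathbf z(i,\alpha))_{i\in I}$. For $u=(u_0,u_1)\in R^d\times R^d$ set

$$S(\theta,y)u=F(\alpha+by)(u_0+yu_1),\qquad S_l=S_l(\theta)=\partial_y^lS(\theta,0),$$

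$$K_m(\theta)=\{u:S_0u=\dots=S_mu=0\},\qquad K_{-1}=R^{2d}.$$

Thus $K_m$ consists of the perturbations of $\theta$ whose first-order effect on the transitions of the optimally controlled chain is $O(g(n)^{m+1})$. The *index* is

$$k(\theta)=\min\{m\ge0:\ G(\alpha)u_0=0\ \text{ for all }u\in K_m(\theta)\},$$

with $\min\emptyset=\infty$. In particular $k(\theta)=0$ means

$$\ker F(\alpha)\subset\ker G(\alpha).\tag{7}$$

This holds whenever the Fisher information is nonsingular, as it is in [11]. Note also the identity

$$S(\theta,y+y')u=S\big((\alpha+by,b),y'\big)(u_0+yu_1,u_1).\tag{8}$$

**Proposition 2.** For almost all $\theta$ we have $k(\theta)\neq1$, and either $k(\theta)\le2d-1$ or $k(\theta)=\infty$.

*Proof.* Let $B(y)$ be a smooth matrix function which has the rank of $B(0)$ at a sequence of points $y_n\to0$, $y_n\ne0$. Then

$$\text{for each }u\in\ker B(0)\text{ there is }u'\text{ with }B'(0)u+B(0)u'=0.\tag{9}$$

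Indeed, take a maximal nonzero minor of $B(0)$. Cramer's rule gives a smooth $u(y)$ with $u(0)=u$ which is annihilated by the rows meeting this minor. Then $B(y_n)u(y_n)=0$, and (9) follows by differentiating along $y_n$.

We apply this to $F(\alpha+by)$ and to the matrices formed by stacking $\partial_y^lS(\theta,y)$, $l\le m$. By (8) their ranks are functions of the point $(\alpha+by,b)$. A subset of a line has only countably many isolated points. Hence the hypothesis of (9) fails at only countably many points of each line $\{(\alpha+by,b)\}$. By Fubini's theorem, (9) holds for all these matrices at almost every $\theta$. Fix such a $\theta$.

If $v\in\ker F(\alpha)$, then (9) provides $v'$ with $(v,v')\in K_1$. Therefore $k(\theta)\le1$ implies (7), and the value $1$ is excluded.

Next suppose $K_m=K_{m-1}$ for some $m\ge0$, and let $u\in K_m$. By (9) there is $u'$ with $S_{l+1}u+S_lu'=0$ for $l\le m$. The equations with $l<m$ show that $u'\in K_{m-1}=K_m$. The last one then gives $S_{m+1}u=0$, so $K_{m+1}=K_m$. The dimensions start from $2d$ and decrease strictly until they become constant. Consequently $K_m=K_{2d-1}$ for all $m\ge2d-1$. □

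## 3. A lower bound for arbitrary controls

**Proposition 3.** Let $k\ge1$ be an integer, and set

$$r_N=\min\big(g(N)^{-2k},\sqrt N\big).$$

Take any control and any infinite set of horizons $N$. For almost all $\theta$ with $k(\theta)\ge k$, the ratio $\Lambda_N/r_N$ does not tend to zero in $P_\theta$-probability along this set.

*Proof.* The functions $E_\theta\min(1,\Lambda_N/r_N)$ are continuous in $\theta$. Suppose that they tend to zero, along the given horizons, on a set $T_0$ of positive measure on which $k(\theta)\ge k$. We shrink $T_0$ three times, keeping its measure positive.

First, we may assume that the matrix defining $K_{k-1}$ has constant rank on $T_0$, and that one and the same minor of that order is nonzero there. Cramer's rule then gives smooth vector fields spanning $K_{k-1}(\theta)$ for $\theta\in T_0$. Second, since $k(\theta)\ge k$, we may assume that one of these fields $u(\theta)$ and one state $i$ satisfy

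$$|\partial_\alpha\mathbf z(i,\alpha)\,u_0(\theta)|\ge\delta,\qquad\theta\in T_0.\tag{10}$$

Third, by Egorov's theorem we may assume that $T_0$ is compact and that the convergence is uniform on it.

Put $h=(r_N/N)^{1/2}$. As $N\to\infty$, the map $\theta\mapsto\theta+hu(\theta)$ tends to the identity in $C^1$ on a ball containing $T_0$. The image of $T_0$ lies in an $O(h)$-neighbourhood of $T_0$. The measures of the image and of this neighbourhood both tend to that of $T_0$. So for large $N$ the image meets $T_0$, and there are points

$$\theta\in T_0,\qquad\theta'=\theta+hu(\theta)\in T_0,$$

depending on $N$. Primes will mark quantities belonging to $\theta'$.

Since $|S(\theta,y)u(\theta)|\lesssim y^k$, Taylor's formula gives

$$|p(X_n,j;Z_n,\beta_n')-p(X_n,j;Z_n,\beta_n)|\lesssim h\,g(n)^k+he_n+h^2.\tag{11}$$

Let $\tau$ be the first $n<N$ with $e_0^2+\dots+e_n^2>r_N$, and let $\tau=N$ if there is none. This is a stopping time. The nonzero transition probabilities are bounded away from zero. Hence, by (11) and the chain rule, the Kullback–Leibler divergence of $P_\theta$ from $P_{\theta'}$ for the path stopped at $\tau$ is at most a constant times

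$$h^2\sum_{n<N}g(n)^{2k}+h^2r_N+Nh^4.\tag{12}$$

The last two terms equal $r_N^2/N\le1$. The first is bounded by (3) if $2k\gamma<1$. Otherwise the sum is $O(\sqrt N)$, and the term is again bounded.

For fixed $\varepsilon\in(0,1)$, let $\Gamma$ be the event that $\sum_{n<N}e_n^2\le\varepsilon r_N$ and that the state $i$ is visited at least $\delta N$ times in $[N/2,N)$. On $\Gamma$ we have $\tau=N$, so $\Gamma$ is determined by the stopped path. Uniform convergence and Lemma 1 give $P_\theta(\Gamma)\to1$. The divergence is at least $P_\theta(\Gamma)\ln(1/P_{\theta'}(\Gamma))-\ln2$. As (12) is bounded, $P_{\theta'}(\Gamma)$ stays away from zero.

By (10), for large $N$ each of the visits just mentioned has

$$e_n+e_n'\ge|\mathbf z(i,\beta_n')-\mathbf z(i,\beta_n)|\ge\delta h.$$

On $\Gamma$ we therefore have $\sum_{n<N}e_n'^2\ge(\delta-\varepsilon)r_N$, with $\delta$ independent of $\varepsilon$. For $\varepsilon<\delta$ this contradicts the uniform convergence at $\theta'$. □

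**Remark 1.** The proofs of Propositions 1 and 3 also apply to $g\equiv0$, with $k=1$ and $r_N=\sqrt N$. Thus, if the parameter is known to be constant, then at almost all $\alpha$ violating (7) a given control is not best and its loss is not $o(\sqrt N)$.

## 4. Control attaining the best distribution

All our controls are built in the same way. Fix an integer $m\ge0$ and integers $R_N$, where $N$ runs over the powers of two, such that for large $N$

$$N^\delta\le R_N\le N^{2/3},\qquad R_{2N}\asymp R_N.$$

Time is divided into blocks $[N,2N)$. Finitely many initial blocks are controlled arbitrarily, and the first estimate is arbitrary.

Each later block begins and ends with $L$ consecutive *probing intervals* of length $R_N$, on which the values $z^1,\dots,z^L$ are used in turn. At the other instants of the block,

$$Z_n=\mathbf z\big(X_n,\beta(\theta_N^*,g(n))\big),$$

where $\theta_N^*$ is the estimate from the preceding block. Cut the block into $2m+3$ intervals of equal length, up to rounding, and call the $m+1$ even-numbered ones *windows*. For large $N$ they do not meet the probing intervals. The next estimate $\theta_{2N}^*$ minimizes over $\vartheta\in T$ the discrepancy

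$$D_N(\vartheta)=\max_{W,i,j}|W|^{-1/2}\Big|\sum_{n\in W,\,X_n=i}\Big(\chi_{\{X_{n+1}=j\}}-p\big(i,j;Z_n,\beta(\vartheta,g(n))\big)\Big)\Big|.$$

Here $W$ runs over the windows and probing intervals of the block.

From now on the true $\theta$ is fixed, and constants may depend on it. For the block $[N,2N)$ write

$$x=g(N),\quad R=R_N,\quad\Delta=(\Delta_0,\Delta_1)=\theta_{2N}^*-\theta,\quad\Delta^-=\theta_N^*-\theta,\quad\|u\|=|u_0|+x|u_1|.$$

Note that $|u|\le\|u\|/x$. Let $\xi=\xi_N=1+D_N(\theta)+D_{N/2}(\theta)$. Let $\Omega_N$ be the event that the conclusion of Lemma 1 holds in all windows and probing intervals of this block and the preceding one. Lemma 1 and Azuma's inequality give

$$1-P_\theta(\Omega_N)=o(1/N),\qquad P_\theta(\xi>t)\lesssim e^{-\delta t^2}.\tag{13}$$

Finally, with $\hat z_i(y)=\mathbf z(i,\beta(\theta_N^*,y))$, let $f(y)$ be the vector with components

$$f_{ij}(y)=p\big(i,j;\hat z_i(y),\beta(\theta_{2N}^*,y)\big)-p\big(i,j;\hat z_i(y),\beta(\theta,y)\big).\tag{14}$$

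**Lemma 3.** For large $N$ we have on $\Omega_N$

$$\|\Delta\|+\|\Delta^-\|\lesssim\xi R^{-1/2}.\tag{15}$$

Moreover, for each $(i,j)$ there are points $y_0,\dots,y_m\in[0,x]$, with mutual distances at least $\delta x$, such that

$$|f_{ij}(y_r)|\lesssim\xi N^{-1/2}.\tag{16}$$

*Proof.* We have $D_N(\theta_{2N}^*)\le D_N(\theta)\le\xi$. Hence the average of

$$p\big(i,j;Z_n,\beta(\theta_{2N}^*,g(n))\big)-p(i,j;Z_n,\beta_n)$$

over the visits to $i$ in $W$ is $O(\xi|W|^{-1/2})$.

For a window this is an average of values $f_{ij}(g(n))$. By continuity it equals $f_{ij}(y)$ for some $y$ between the extreme values of $g$ on the window. By (3), the points obtained from different windows are $\delta x$ apart. This proves (16).

On the opening probing intervals $|g(n)-g(N)|\lesssim R/N\le R^{-1/2}$. Thus (2) gives $|\Delta_0+g(N)\Delta_1|\lesssim\xi R^{-1/2}$. The closing intervals give the same bound with $g(2N)$. Since $g(N)-g(2N)\asymp x$, the bound for $\|\Delta\|$ follows. The preceding block yields the bound for $\|\Delta^-\|$. □

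The error of the control in the next block, outside the probing intervals, is at most

$$\varepsilon_N=\max_i\ \sup_{0\le y\le x}\big|\mathbf z(i,\beta(\theta_{2N}^*,y))-\mathbf z(i,\beta(\theta,y))\big|.$$

By (4),

$$E_\theta\Lambda_n\lesssim1+\sum_{N=2^s\le n}\big(R_N+N\,E_\theta\varepsilon_N^2\big).\tag{17}$$

Since $\varepsilon_N$ is bounded, events of probability $o(1/N)$ may be disregarded in (17).

**Remark 2.** We always have $\varepsilon_N\lesssim\|\Delta\|$. So the choice $R_N=\lceil\sqrt N\,\rceil$ gives $E_\theta\Lambda_n=O(\sqrt n)$ at every $\theta$.

**Proposition 4.** Let $\kappa\ge0$ be an integer such that $Ng(N)^{4\kappa}\to\infty$. Take

$$m=\kappa+1,\qquad R_N=\big\lceil\sqrt N\,g(N)+\big(Ng(N)^{-2\kappa}\big)^{1/3}\big\rceil.$$

Then $E_\theta\Lambda_n=o(\sqrt n)$ at every $\theta$ with $k(\theta)\le\kappa$.

*Proof.* Write $G=G(\alpha)$. For all $u$,

$$|Gu_0|\lesssim\sum_{l\le\kappa}|S_lu|,\qquad|Gu_1|\lesssim|u_0|+\sum_{l\le\kappa+1}|S_lu|.\tag{18}$$

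By linear algebra it suffices to check that each left side vanishes when the right side does. For the first inequality this is the definition of the index. If the second right side vanishes, then $S(\theta,y)u=yS(\theta,y)(u_1,0)=O(y^{\kappa+2})$. Hence $(u_1,0)\in K_\kappa$, and $Gu_1=0$.

The hypothesis gives $R=o(\sqrt N)$. On $\Omega_N$, Taylor's formula and (15) show that

$$f(y)=S(\theta,y)\Delta+O(\xi^2/R),\qquad0\le y\le x.$$

Apply Lemma 2 to the components of $S(\theta,y)\Delta$ at the points (16). For $l\le\kappa+1$ we obtain

$$x^l|S_l\Delta|\lesssim\xi^2R^{-1}+x^{\kappa+2}|\Delta|\lesssim\xi^2\big(R^{-1}+x^{\kappa+1}R^{-1/2}\big).$$

Together with (15) and (18) this yields

$$\varepsilon_N\lesssim|G\Delta_0|+x|G\Delta_1|+(x+\|\Delta\|)\|\Delta\|\lesssim\xi^2\big(x^{-\kappa}R^{-1}+xR^{-1/2}\big).$$

By (13) and the choice of $R$,

$$N\,E_\theta\varepsilon_N^2\lesssim1+Nx^{-2\kappa}R^{-2}+Nx^2R^{-1}\lesssim R=o(\sqrt N).$$

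The assertion follows from (17). □

**Corollary 1.** Let $\kappa$ be the largest integer for which $Ng(N)^{4\kappa}\to\infty$. There is a control which is best at every $\theta$ with $k(\theta)\le\kappa$. Every control fails to be best at almost all $\theta$ with $k(\theta)>\kappa$.

*Proof.* The first statement follows from Propositions 1 and 4. For $k=\kappa+1$ there is an infinite set of horizons on which $Ng(N)^{4k}$ is bounded, and on it $r_N\asymp\sqrt N$. Apply Propositions 1 and 3. □

Combining this with Proposition 2 we get the following.

**Corollary 2.** Let $d=1$, or let $Ng(N)^8$ not tend to infinity. Then every control fails to be best at almost all $\theta$ violating (7).

For $d=1$ the positive Fisher information required in [11] is thus necessary, whatever the control, at almost every point where $\partial_\alpha\mathbf z\neq0$.

## 5. Control with the least loss

We now show that the rate in Proposition 3 can be reached when it lies below $\sqrt N$ by a power of $N$. In the first case the transient reveals the whole of $\theta$. In the second it need only reveal the optimal control.

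### Case 1

**Proposition 5.** Let $k$ be an integer, $2\le k<1/(4\gamma)$. Take $m=k$ and $R_N=\lceil g(N)^{-2k}\rceil$. Then $E_\theta\Lambda_n=O(g(n)^{-2k})$ at every $\theta$ with $K_k(\theta)=\{0\}$.

*Proof.* By (13) we may assume that $\Omega_N$ occurs and $\xi\le x^{-1/2}$. Then (15) gives $|\Delta|+|\Delta^-|\lesssim\xi x^{k-1}\le x^{1/2}$.

Integrating the derivative of $p$ along the segment from $\theta$ to $\theta+\Delta$, write $f(y)=\tilde S(y)\Delta$. The matrix $\tilde S$ is smooth in $(y,\Delta,\Delta^-)$ and equals $S(\theta,y)$ when $\Delta=\Delta^-=0$. Therefore

$$|f^{(l)}(0)-S_l\Delta|\lesssim x^{1/2}|\Delta|\quad(l\le k),\qquad\sup|f^{(k+1)}|\lesssim|\Delta|.$$

From $K_k=\{0\}$, Lemma 2 and (16) we conclude that

$$|\Delta|\lesssim\sum_{l\le k}|S_l\Delta|\lesssim\xi x^{-k}N^{-1/2}+x^{1/2}|\Delta|.$$

For large $N$ the last term is absorbed on the left. Thus $N\,E_\theta\varepsilon_N^2\lesssim g(N)^{-2k}$. These bounds grow geometrically from block to block, and (17) completes the proof. □

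### Case 2

Call the model *analytic* if $p$ and $\mathbf z$ are real-analytic near $\boldsymbol Z\times A$ and near $A$, respectively. An analytic matrix function on the interior of $T$ has maximal rank on an open set of full measure. The inequality $k(\theta)\le m$ says that adjoining the rows of $(G(\alpha),0)$ to those of $S_0,\dots,S_m$ does not raise the rank. Hence $k(\theta)$ is almost everywhere equal to a constant, the *index of the model*.

Some directions of $\theta$ may now be learnt only by probing. Their second-order effect can exceed the noise level $N^{-1/2}$, so that linearization at $\theta$ does not suffice. We shall use adapted coordinates and linearize at a midpoint.

**Proposition 6.** Let the model be analytic with index $k$, where $2\le k<1/(4\gamma)$. There is a control such that $E_\theta\Lambda_n=O(g(n)^{-2k}\ln^2n)$ for almost all $\theta$.

*Proof.* Let $H(\vartheta,y)$ be the vector consisting of all $\mathbf z(i,\beta)$ and all $p(i,j;\mathbf z(i,\beta),\beta)$, at $\beta=\beta(\vartheta,y)$. Put $H_l(\vartheta)=\partial_y^lH(\vartheta,0)$. The maximal rank of the map $(H_0,\dots,H_l)$ is nondecreasing in $l$, and so is constant from some $l=\mu$ on. We use the control of Section 4 with

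$$m=\mu+k,\qquad R_N=\lceil g(N)^{-2k}\ln^2N\rceil.$$

Let $\theta$ be an interior point at which these maps, for $l\le\mu$, and the matrix defining $K_k$ have maximal rank. Almost every $\theta$ qualifies. Near $\theta$ all these ranks are constant, including those for $l>\mu$, and the index is at most $k$. The pseudo-inverse of a continuous matrix of constant rank is continuous. Hence, uniformly for $\vartheta=(\alpha',b')$ near $\theta$,

$$|G(\alpha')u_0|\lesssim\sum_{l\le k}|S_l(\vartheta)u|.\tag{19}$$

*Coordinates.* Select components $t_a$ successively from $H_0,H_1,\dots,H_\mu$. Do this so that, for each $l$, the differentials of those taken from $H_0,\dots,H_l$ form a basis of the row space of the Jacobian of $(H_0,\dots,H_l)$ at $\theta$. Write $\nu_a=l$ if $t_a$ is taken from $H_l$. Complete the $t_a$ to an analytic coordinate system $t$ on a small coordinate cube about $\theta$.

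By constancy of rank, $H_l$ depends only on the selected $t_a$ with $\nu_a\le l$. By analyticity in $y$, for small $y$ the function $H$ does not depend on the added coordinates, and

$$\partial H/\partial t_a=y^{\nu_a}\psi_a(t,y)\tag{20}$$

with analytic $\psi_a$. Sums over $a$ below run over the selected coordinates.

*One block.* Suppose that $\Omega_N$ occurs and $\xi_N\le\ln^{2/3}N$. By (15), and because $k\ge2$,

$$\|\Delta\|+\|\Delta^-\|=o(x^k),\qquad|\Delta|^2+|\Delta^-|^2=o(x^{2k-2})=o(x^k).\tag{21}$$

Here and below the bounds $o(\cdot)$ are deterministic. For large $N$ both estimates lie in the cube. Set

$$\tau_a=t_a(\theta_{2N}^*)-t_a(\theta),\qquad\rho_N=\sum_ax^{\nu_a}|\tau_a|.$$

By (20), for $0\le y\le x$,

$$|H(\theta_{2N}^*,y)-H(\theta,y)|\lesssim\rho_N,\qquad|H(\theta_N^*,y)-H(\theta,y)|\lesssim\rho_{N/2}.\tag{22}$$

In particular $\varepsilon_N\lesssim\rho_N$.

Join $\theta$ to $\theta_{2N}^*$ by the path, parametrized by $[0,1]$, which is linear in the coordinates $t$. Let $\bar\theta$ be its midpoint and $u$ its velocity there. We have $\bar\theta-\theta=\Delta/2+O(|\Delta|^2)$, so $\|\bar\theta-\theta\|=o(x^k)$. The derivative of $H$ along the path at the midpoint is

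$$\dot H(y)=\sum_a\tau_ay^{\nu_a}\psi_a(t(\bar\theta),y).$$

The midpoint rule, applied to the integral of each $\psi_a$, gives

$$H(\theta_{2N}^*,y)-H(\theta,y)=\dot H(y)+O(|\Delta|^2\rho_N).\tag{23}$$

Put $\bar\beta=\beta(\bar\theta,y)$. Let $\ell(y)$ be the linear map taking a vector $(z_i,p_{ij})$ to the vector with components $p_{ij}-\partial_zp(i,j;\mathbf z(i,\bar\beta),\bar\beta)\,z_i$. By the chain rule,

$$\sigma(y):=\ell(y)\dot H(y)=S(\bar\theta,y)u.\tag{24}$$

Expand each of the two terms of (14) in $z$, about the control which is optimal for the parameter of that term. All arguments involved are within $o(x^k)$ of $(\mathbf z(i,\bar\beta),\bar\beta)$. The differences of the controls are $O(\rho_N+\rho_{N/2})$ by (22). On subtraction $\hat z_i$ cancels from the linear terms, which leaves $\ell(y)$ applied to the left side of (23). With (21) we obtain

$$f(y)=\sigma(y)+o(x^k)(\rho_N+\rho_{N/2}),\qquad0\le y\le x.\tag{25}$$

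The derivatives of order $m+1$ of $\dot H$ and $\sigma$ are $O(\max|\tau_a|)=O(x^{-\mu}\rho_N)$. For these two functions the last term in Lemma 2 is therefore $O(x^{k+1}\rho_N)$. Since $\tau_a$ is a component of $\dot H^{(\nu_a)}(0)$, that lemma gives

$$\rho_N\lesssim\sup_{[0,x]}|\dot H|+x^{k+1}\rho_N.$$

By (8) and (19), the control components of $\dot H(y)$ are $O(\sum_{l\le k}|\sigma^{(l)}(y)|)$. By (24), so are the remaining components. Applying Lemma 2 to $\sigma$, with (16) and (25), we get

$$\sup_{[0,x]}|\dot H|\lesssim\xi x^{-k}N^{-1/2}+o(1)(\rho_N+\rho_{N/2})+x\rho_N.$$

The last two inequalities show that for large $N$

$$\rho_N\le\text{const.}\,a_N+\tfrac14\rho_{N/2},\qquad a_N=g(N)^{-k}N^{-1/2}\ln N.\tag{26}$$

*Iteration.* By (13), with probability $1-o(1/N)$ the suppositions leading to (26) hold for all blocks starting in $[\sqrt N,N]$. We have $a_{N/2}\le\sqrt2\,a_N$, and the numbers $\rho$ are bounded. Iterating (26) over these blocks gives $\rho_N\lesssim a_N+1/N$. Hence $N\,E_\theta\varepsilon_N^2\lesssim g(N)^{-2k}\ln^2N$, and (17) applies. □

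Propositions 2, 3 and 6, together with Remarks 1 and 2, give the exponent of the least loss.

**Corollary 3.** Let the model be analytic with index $k\neq0$, and let $g(n)=(n+1)^{-\gamma}$. Every control satisfies

$$\limsup_{N\to\infty}\frac{\ln E_\theta\Lambda_N}{\ln N}\ge\min\big(2k\gamma,\tfrac12\big)$$

for almost all $\theta$, and some control attains equality for almost all $\theta$. If the parameter of the same model is known to be constant, both statements hold for almost all $\alpha$ with $\frac12$ on the right.

## 6. Examples

Both examples have $I=\{0,1\}$ and $g(n)=(n+1)^{-\gamma}$.

**Example 1.** An effort $z\in[0,1]$ raises the probability of a success and costs $z^s/s$, where $s=2$ or $3$:

$$p(i,1;z,\alpha)=\alpha_1+\alpha_2z,\qquad c(i,j;z,\alpha)=j-z^s/s,\qquad A=[\tfrac18,\tfrac38]^2.$$

Here $w=0$ and $\mathbf z=\alpha_2^{1/(s-1)}$. For $s=2$ we have $-\Phi=(z-\mathbf z)^2/2$, and for $s=3$ we have $-\Phi=(z-\mathbf z)^2(z+2\mathbf z)/3$. Assumption 3 holds with the values $0$ and $1$. The rows of $F$ are $\pm(1,\mathbf z)$, so (7) fails everywhere.

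Let $s=3$ and $b_2\ne0$. In the variable $t=\sqrt{\alpha_2+b_2y}$, the function

$$(u_{01}+yu_{11})+t(u_{02}+yu_{12})$$

is a general polynomial of degree at most three. Hence $K_3=\{0\}$. The space $K_2$ corresponds to the multiples of $(t-\sqrt{\alpha_2})^3$, for which $u_{02}=4\alpha_2\ne0$. Thus $k=3$. Up to null sets, the best distribution is attainable exactly when $\gamma<\frac1{12}$. The least loss is then of order $N^{6\gamma}$, in the sense of Propositions 3 and 5.

For $s=2$, the vector with $u_0=(-\alpha_2,1)$ and $u_1=(-b_2,0)$ lies in every $K_m$. Hence $k=\infty$, and for every $\gamma$ each control fails to be best almost everywhere.

**Example 2.** We show that every integer $k\ge2$ is the index of an analytic model. Let $\boldsymbol Z=A=[-1,1]^d$. For analytic row vectors $\varphi_0,\varphi_1$ and small $\eta>0$ set

$$p(i,1;z,\alpha)=\tfrac12+\eta\,\varphi_i(z_1)\alpha,\qquad c(i,j;z,\alpha)=j-p(i,1;z,\alpha)-|z-\alpha|^2.$$

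Then $\Phi=-|z-\alpha|^2$, the matrix $G$ is injective, and $F$ has the rows $\pm\eta\varphi_i(\alpha_1)$. In the two choices below the values of the $\varphi_i$ span $R^d$, so Assumption 3 holds. Let $b_1\ne0$, $D=d/dy$, and

$$Q_l(\lambda)=\prod_{j=1}^l(\lambda-jb_1)^2.$$

For $k=2d-1$ with $d\ge2$, take $\varphi_0(t)=\varphi_1(t)=(e^t,\dots,e^{dt})$. A component of $S(\theta,y)u$ then runs bijectively over the solutions of $Q_d(D)f=0$. Hence $K_{2d-1}=\{0\}\ne K_{2d-2}$. A nonzero $u\in K_{2d-2}$ has $u_0\ne0$, since otherwise a nontrivial combination of $d$ distinct exponentials would have a zero of order $2d-2\ge d$. So the index is $2d-1$, and the bound in Proposition 2 is attained.

For $k=2l$, take $d=2l+1$ and

$$\varphi_0(t)=(e^t,\dots,e^{lt},0,\dots,0,1),\qquad\varphi_1(t)=(0,\dots,0,e^t,\dots,e^{lt},e^{(l+1)t}).$$

Let $u\in K_{2l}$. Applying $Q_l(D)$ at $y=0$ to the two corresponding components of $S(\theta,y)u$ gives

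$$Q_l(\lambda)u_{0d}+Q_l'(\lambda)u_{1d}=0\qquad\text{for }\lambda=0\text{ and }\lambda=(l+1)b_1.$$

The ratio $Q_l'/Q_l$ has opposite signs at these two points, so $u_{0d}=u_{1d}=0$. Both components now solve $Q_l(D)f=0$ with zero initial data, whence $u=0$. On the other hand, put $u_{0d}=1$ and $u_{1d}=0$. The remaining coordinates add an arbitrary solution of this equation to each component, and can be chosen so that $u\in K_{2l-1}$. The index is therefore $2l$.

In particular, the case $k=2$ shows that the exponent $8$ in Corollary 2 cannot be increased.
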